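\documentclass[onecolumn,10pt,journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\Dlb}{D_n^{\mathrm{lb}}}
\newcommand{\Drc}{D_n^{\mathrm{rc}}}

\begin{document}

\title{Random lossy codes are optimal to the constant term for generic memoryless sources at low rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\subsection*{\centering Abstract}
\textit{The one shot bounds of Elkayam and Feder place the best average distortion of a lossy code between two convex programs: a converse, and the distortion of the best random code. We show that the random code gives the true value for every finite-alphabet memoryless source, almost every nontrivial distortion matrix, and every positive rate below a threshold that depends on the two. In this range no code of length $n$ improves on the best random code by more than $o(1/n)$ per letter. Apart from countably many of these rates, the converse falls short by $(1-\gamma+o(1))/(\lambda n)$, where $\gamma$ is Euler's constant and $-\lambda$ is the slope of the rate-distortion function. Nothing is assumed about the structure of the code. All biased binary sources under Hamming distortion are covered. The binary symmetric source and general rates are not.}

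\section{Introduction}

Elkayam and Feder \cite{EF20} expressed the exact distortion of a random code, and a converse valid for all codes, through one functional of a prior on the reproduction space. For a memoryless source both bounds can be optimized numerically. What remains unknown is where the best code lies between them. The converse would be attained if distortion balls could tile the source space. The balls of a random code overlap as in a Poisson process. So the question is whether a careful design can avoid a fixed fraction of this overlap.

We prove that it cannot, for generic sources at low rates. Three aspects of the result should be noted:
\begin{enumerate}
\item \textbf{Tightness}: The optimal distortion, summed over the block, equals that of the best random code up to $o(1)$. For all but countably many of these rates, the converse is loose by exactly $1-\gamma\approx0.423$ nats.
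\item \textbf{Computation}: To the same accuracy, a search over codebooks of exponential size is replaced by a convex program with polynomially many variables.
\item \textbf{Scope}: The finite alphabets are arbitrary and the genericity condition is explicit. The rate is fixed and positive, but it must lie below a threshold that we have not optimized. Under Hamming distortion some intervals of higher rates are also covered.
\end{enumerate}

The converse proof compares two kinds of noise. Changing one source letter moves all codewords together, and essentially preserves the source distribution. Moving the codewords independently turns any code, after many steps, into a random one. We have to show that the second kind is at least as good. With Gaussian noise only pair correlations would enter the comparison. On a finite alphabet, dependence of every order enters, with either sign. We show that pair correlations control all higher dependence. Moreover, a weakly correlated pair can help the code only during the early steps of the comparison, and then it hurts the code for much longer.

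\subsection{Notation}
Logarithms are natural, $u_+=\max(u,0)$, and $\E[Z;A]=\E[Z\mathbf 1_A]$. The letters $x,y$ denote symbols or words, as the context indicates. The distortion between words is the sum $d(x,y)=\sum_kd(x_k,y_k)$, \emph{not} divided by $n$. The symbol $o(1)$ refers to $n\to\infty$ with all other parameters fixed. Positive constants $c,C$ may change from line to line.

\section{Problem setting}

Let $\cX,\cY$ be finite, let $P$ have full support on $\cX$, and let $d:\cX\times\cY\to[0,d_{\max}]$. For $X\sim P^n$ put
$$D_n(M)\triangleq\min_{y_1,\dots,y_M\in\cY^n}\E\min_jd(X,y_j).$$
With $B(x,z)=\{y:d(x,y)\le z\}$, the converse and the random coding bound of \cite{EF20}, optimized over priors $Q$ on $\cY^n$, read
\begin{align*}
\Dlb(M)&\triangleq\min_Q\E\int_0^{nd_{\max}}\big(1-MQ(B(X,z))\big)_+\,dz,\\
\Drc(M)&\triangleq\min_Q\E\int_0^{nd_{\max}}\big(1-Q(B(X,z))\big)^M\,dz.
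\end{align*}
The first objective is the functional $\tilde D(1/M,Q)$ of \cite{EF20}. The second is the mean distortion of $M$ independent draws from $Q$. Both are convex in $Q$, and $\Dlb\le D_n\le\Drc$.

Fix $0<\lambda<\infty$ and a distribution $Q^*$ on $\cY$ such that
\begin{equation}\label{kkt}
L(x,y)\triangleq\frac{e^{-\lambda d(x,y)}}{\sum_{y'}Q^*(y')e^{-\lambda d(x,y')}}\qquad\text{satisfies}\qquad\sum_xP(x)L(x,y)\le1\quad\text{for all }y.
\end{equation}
A letter $y$ is \emph{tight} if equality holds, and \emph{slack} otherwise. Letters in the support of $Q^*$ are tight. Let $R$ and $D$ be the mutual information and the mean distortion of $P^*(x,y)=P(x)Q^*(y)L(x,y)$. Then $(D,R)$ is a point of the rate-distortion curve with slope $-\lambda$ \cite[Section 9.4]{Gallager}. We extend $L$ to words by multiplication.

\begin{definition}
Two source letters, named $0$ and $1$, form a \emph{two-level pair} if, on the tight letters,
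$$d(0,y)-d(1,y)=\text{const}+\Delta\,\chi(y),\qquad\Delta>0,\quad\chi(y)\in\{0,1\}.$$
We then put $\alpha_s=P^*\{\chi(Y)=1\mid X=s\}$ and
$$\alpha=\alpha_1,\qquad\Gamma=e^{\lambda\Delta},\qquad\beta=\frac{1-\alpha_0}{1-\alpha_1},\qquad\theta=\frac{\log\beta}{\log\Gamma}.$$
\end{definition}

\begin{theorem}[Optimality of random coding]\label{main}
For each compact $\cK\subset(1,\infty)$ there is an $\alpha^*>0$ with the following property. Suppose that there is a two-level pair with $\Gamma\in\cK$ and $0<\alpha\le\alpha^*$, and let $n^{-1}\log M_n\to R$. Then
\begin{equation}\label{eq:main}
D_n(M_n)=\Drc(M_n)+o(1),
\end{equation}
and $\liminf\,(D_n(M_n)-\Dlb(M_n))>0$. If $\theta$ is irrational, then
\begin{equation}\label{eq:gap}
D_n(M_n)=\Dlb(M_n)+\frac{1-\gamma}{\lambda}+o(1).
\end{equation}
\end{theorem}

Call $(P,d)$ \emph{generic} if the following two conditions hold.
\begin{itemize}
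\item[(G1)] A single letter $y_0$ minimizes $\sum_xP(x)d(x,y)$.
\item[(G2)] For $y\ne y_0$ let $\lambda_y$ be the positive root of $m_y(\lambda)\triangleq\sum_xP(x)e^{-\lambda(d(x,y)-d(x,y_0))}=1$, or $\infty$ if there is none. The smallest $\lambda_y$ is finite and is attained by a single letter $y_1$.
\end{itemize}

\begin{corollary}[Low rates]\label{generic}
For generic $(P,d)$ there is an $R_0>0$ such that \eqref{eq:main} holds at every rate $R\in(0,R_0)$, and \eqref{eq:gap} holds at all but countably many of them. For every $P$, Lebesgue-almost every $d$ whose rate-distortion function is not identically zero is generic.
\end{corollary}

\begin{corollary}[Hamming distortion]\label{hamming}
Let $d$ be the Hamming distortion on $\{1,\dots,k\}$, with $P(1)>\dots>P(k)$. Then $(P,d)$ is generic. In particular, every Bernoulli$(p)$ source with $p\notin\{0,\frac12,1\}$ is generic. Moreover, for each $2\le i<k$, \eqref{eq:main} holds on an interval of rates immediately above the rate at which letter $i$ enters the support of $Q^*$.
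\end{corollary}

\begin{proof}[Proof of Corollary \ref{generic}]
Each $m_y$ is convex, with $m_y(0)=1$ and $m_y'(0)<0$. Take $Q^*=(1-\epsilon)\delta_{y_0}+\epsilon\delta_{y_1}$ and $w(x)=e^{-\lambda(d(x,y_1)-d(x,y_0))}$. Both letters are tight if
$$\sum_xP(x)\frac{w(x)-1}{1+\epsilon(w(x)-1)}=0.$$
Since $m'_{y_1}(\lambda_{y_1})>0$, this has an analytic solution $\lambda(\epsilon)$ with $\lambda(0)=\lambda_{y_1}$. For small $\epsilon$ all other letters are slack, by (G2) and continuity. Any two source letters with $w(1)>w(0)$ then form a two-level pair with $\chi(y_1)=1$. Such letters exist, since $w$ takes values on both sides of $1$.

As $\epsilon\downarrow0$, $\Gamma$ has a limit in $(1,\infty)$, while $\alpha$, $\theta$ and $R$ tend to zero through positive values. So Theorem \ref{main} covers all small rates. The function $\theta(\epsilon)$ is analytic and nonconstant, hence rational at only countably many points.

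Condition (G1) fails only on finitely many hyperplanes. Some $\lambda_y$ is finite unless $y_0$ is optimal for every $x$, in which case the rate-distortion function vanishes. Adding a constant $u$ to column $y$ of $d$ multiplies $m_y(\lambda)$ by $e^{-\lambda u}$, so $\lambda_y$ takes any given finite value for at most one $u$. By Fubini's theorem, ties in (G2) have measure zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{hamming}]
Here $y_0=1$ and $e^{\lambda_y}=P(1)/P(y)$, so the source is generic. For $P(k)<\eta<P(1)$, condition \eqref{kkt} is solved by $Q^*(y)\propto(P(y)-\eta)_+$ and $e^\lambda=1+\sum_y(P(y)/\eta-1)_+$. The tight letters are those with $P(y)\ge\eta$. For $\eta$ just below $P(i)$, the letters $k$ and $i$ form a two-level pair with $\chi(y)=\Ind{y=i}$. As $\eta\uparrow P(i)$ we have $\alpha\to0$, and $\Gamma$ has a limit in $(1,\infty)$.
\end{proof}

\section{Achievability bound}\label{sec:ach}

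Adding a function of $x$ to $d$ shifts $\Dlb,D_n,\Drc$ by the same amount. After such a change and a rescaling, we may assume that $d(0,y)-d(1,y)=\chi(y)$ on tight letters. Thus $\Delta=1$ and $\Gamma=e^\lambda$. Put $\chi=0$ on slack letters. Let $\pi_s$ be the Bernoulli$(\alpha_s)$ law, and let $g_s=\pi_{1-s}/\pi_s$. For tight $y$ the ratio $L(1-s,y)/L(s,y)$ depends only on $\chi(y)$, and summing against $Q^*$ identifies it:
\begin{equation}\label{ratio}
\frac{L(1-s,y)}{L(s,y)}=g_s(\chi(y)),\qquad g_1(0)=\beta,\quad g_1(1)=\frac\beta\Gamma,\quad g_0=\frac1{g_1}.
\end{equation}
In particular $1<\beta<\Gamma$, $\beta=1+O(\alpha)$, and $R>0$.

Let $T$ be the type of $X$. It is \emph{typical} if it is within $O(n^{-1/3})$ of $P$. Atypical types have superpolynomially small probability and can be ignored in all expectations of distortions. For typical $x$,
\begin{equation}\label{Ltyp}
\log L(x,y)=nR-\lambda(d(x,y)-nD)+o(n).
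\end{equation}
Let $X'$ be obtained from $X$ by switching a uniformly chosen $1$ to $0$. Let $T'$ be its type, and $T^{(m)}$ the type after $m$ such switches. Given $T$, the word $X'$ is uniform on $T'$, and the switched position is uniform among its zeros. The laws of $T$ and $T'$ are $o(1)$ apart in total variation.

Call $(x,y)$ \emph{$\delta$-regular} if $y$ has at most $\delta n$ slack letters and, for $s=0,1$, the average of $\chi(y_k)$ over $\{k:x_k=s\}$ is within $\delta$ of $\alpha_s$. Then, uniformly in $y$,
\begin{equation}\label{regular}
\E\big[L(X,y);\ X\text{ typical},\ (X,y)\text{ not }\delta\text{-regular}\big]\le e^{-c(\delta)n}.
\end{equation}
Indeed, every slack letter costs a fixed factor below $1$ in \eqref{kkt}. If there are few slack letters, apply Hoeffding's inequality under the product measure with marginals proportional to $P(\cdot)L(\cdot,y_k)$. By \eqref{ratio}, the empirical laws $\hat\pi_s$ of $\chi(y_k)$ then nearly satisfy $\hat\pi_0=g_1\hat\pi_1$. The only probability solution of this equation is $(\pi_0,\pi_1)$.

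\subsection{Covering densities}
Write $M=M_n$, and fix words $y^*\in\cY^n$ whose types tend to $Q^*$. An \emph{anchored measure} $\sigma$ is a measure of mass $M$ on $\cY^n$, plus an atom of mass $\lceil M/n\rceil$ at $y^*$. Define
\begin{gather*}
\rho_T(z)=\E[\sigma(B(X,z))\mid T],\qquad z_T=\min\{z:\rho_T(z)\ge1\},\\
\cP_T=\int_0^{nd_{\max}}e^{-\rho_T(z)}dz,\qquad\cL_T=\int_0^{nd_{\max}}(1-\rho_T(z))_+dz.
\end{gather*}

\begin{lemma}\label{volume}
For any sequence of anchored measures, uniformly in typical $T$, we have $z_T\le nD+o(n)$. For $z\le z_T+\sqrt n$,
\begin{equation}\label{growth}
\rho_T(z+1)=(\Gamma+o(1))\rho_T(z)+O(n^{-3}),\qquad\rho_{T'}(z)=(\beta^{-1}+o(1))\rho_T(z)+O(n^{-3}).
\end{equation}
\end{lemma}
\begin{proof}
The distribution $(1-\eta)P^*+\eta P\times Q^*$ has mutual information at most $(1-\eta)R$. By the method of types, the atom at $y^*$ alone gives $\rho_T(nD+2\eta nd_{\max})\ge e^{n\eta R-o(n)}$. This holds for every $\eta>0$, which proves the first claim.

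By \eqref{Ltyp} and \eqref{regular}, irregular pairs contribute an exponentially small amount to $\rho_T(z)$ when $z\le nD+o(n)$. If the switched position carries a tight letter of $y$ with $\chi=b$, then $d(X',y)=d(X,y)+b$. Counting these events from both sides gives
$$(\pi_1(b)+o(1))\rho_T(z)=(\pi_0(b)+o(1))\rho_{T'}(z+b)+O(n^{-3}),\qquad b=0,1.$$
Now use \eqref{ratio}.
\end{proof}

Thus $\rho_T$ is bounded above and away from zero within any fixed distance of $z_T$, and it grows geometrically, up to $O(n^{-3})$, below $z_T+\sqrt n$. Hence $\cP_T$ and $\cL_T$ equal $z_T+O(1)$, and they change by $o(1)$ if $\sigma$ is multiplied by $1+o(1)$. Also,
\begin{equation}\label{zeta}
\zeta_T\triangleq\int_{z_T}^{z_T+1}\big(z-\lambda^{-1}\log\rho_T(z)\big)dz\qquad\text{satisfies}\qquad\zeta_T=z_T+O(1),\quad\zeta_{T'}=\zeta_T+\theta+o(1),
\end{equation}
because the integrand is $1$-periodic up to $o(1)$ near $z_T$.

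\subsection{Random coding performance}
\begin{proposition}\label{ach}
For any sequence of anchored measures,
$$\Drc(M)\le\E\cP_T+o(1),\qquad\Dlb(M)\le\E\cL_T+o(1),\qquad\liminf\E(\cP_T-\cL_T)>0.$$
If $\theta$ is irrational, then $\E(\cP_T-\cL_T)\to(1-\gamma)/\lambda$.
\end{proposition}
\begin{proof}
Normalize $\sigma$ and average it over coordinate permutations. The resulting prior has $MQ(B(X,z))=(1-o(1))\rho_T(z)$, which gives the first two claims.

Let $\varphi(\rho)=e^{-\rho}-(1-\rho)_+$ and $H(v)=\sum_{k\in\mathbb Z}\varphi(\Gamma^{v+k})$. The function $H$ is positive, continuous and $1$-periodic. Its mean is $\lambda^{-1}\int_0^\infty\varphi(\rho)\,d\rho/\rho=(1-\gamma)/\lambda$. By \eqref{growth}, for each fixed $m$,
$$\cP_{T^{(m)}}-\cL_{T^{(m)}}=\int_{z_T}^{z_T+1}H\big(\lambda^{-1}\log\rho_T(z)-m\theta\big)dz+o(1).$$
The expectation of the left side is independent of $m$ up to $o(1)$. Average over $m<N$. For irrational $\theta$, the averages of $H(v-m\theta)$ converge to the mean of $H$, uniformly in $v$.
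\end{proof}

\section{Converse bound}\label{sec:conv}

We now show that an optimal code has distortion at least $\E\cP_T-o(1)$, where $\sigma$ is its anchored counting measure. We first describe how such a code looks from a random source word.

\subsection{The local limit of a code}
A \emph{configuration} $\xi$ consists of the following data, taken up to relabeling:
\begin{itemize}
\item a nonempty countable set $V$ of \emph{particles};
\item integer heights $(h_j)_{j\in V}$, bounded below, with finitely many particles at each height, and defined up to a common shift;
\item two probability laws $\nu_0,\nu_1$ for a pattern $\omega\in\{0,1\}^V$.
\end{itemize}
The \emph{leaders} are the particles of minimal height. The configuration $\xi+\omega$ has heights $h_j+\omega_j$ and the same two laws. Write $\E_s$ for expectation under $\nu_s$. Inside $\E_s$, put $G_A=\prod_{j\in A}g_s(\omega_j)$ and $\hat g_j=g_s(\omega_j)-1$.

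\begin{definition}
A random configuration is an \emph{equilibrium} if it has the following properties.
\begin{itemize}
\item[(E1)] Almost surely, each $\omega_j$ has law $\pi_s$ under $\nu_s$.
\item[(E2)] Almost surely, for all disjoint finite $A,J\subset V$ and all $\phi_0,\phi_1:\{0,1\}^A\to[0,1]$,
\begin{equation}\label{constraint}
\sum_{s=0,1}\E_s\Big[G_A-1+\phi_s\sum_{j\in J}\hat g_j+\phi_{1-s}\,G_A(G_J-1)\Big]\ge0.
\end{equation}
\item[(E3)] If $\omega\sim\nu_1$ and $\omega'\sim\nu_0$ given $\xi$, then $(\xi+\omega,\omega)$ and $(\xi,\omega')$ have the same law.
\end{itemize}
\end{definition}

Take an optimal code of size $M$, add $\lceil M/n\rceil$ copies of $y^*$, and let $\sigma$ be the counting measure of the resulting list $(y_j)$. Let $U$ be uniform on $[0,1)$ and independent of $X$. Give codeword $j$ the height $\lceil d(X,y_j)-U\rceil$. Averaging over $U$ undoes this rounding. Let $\nu_s$ be the law of $(\chi(y_{j,k}))_j$ for a position $k$ uniform in $\{k:X_k=s\}$. This defines a random configuration. Convergence of configurations means convergence of the finite part within distance $K$ of the minimum, for every $K$.

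\begin{lemma}\label{limit}
The variables $\min_jd(X,y_j)-z_T$ are tight. Every subsequence of these configurations has a further subsequence that converges in law to an equilibrium.
\end{lemma}
\begin{proof}
By the union bound and \eqref{growth}, the negative part of $\min_jd(X,y_j)-z_T$ has bounded expectation. By Proposition \ref{ach}, $\E\min_jd(X,y_j)\le\Drc(M)\le\E z_T+O(1)$. This gives the first claim. The expected number of codewords with distortion at most $z_T+K$ is bounded for each $K$, so the configurations are tight as well.

With probability tending to one, all these codewords have $L(X,y_j)\ge e^{nR-o(n)}$. So by \eqref{regular} they are all $\delta$-regular, for any $\delta>0$. This gives (E1). It also shows that the switch $X\to X'$ changes their heights by the pattern $\omega$ of the switched position, with probability tending to one. The switch changes $\nu_0,\nu_1$ by $O(1/n)$, and changes any height by a bounded amount. Property (E3) now follows from the description of $X'$ in Section \ref{sec:ach}. Property (E2) is a first moment computation, given in the Appendix.
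\end{proof}

\subsection{Comparison with independent noise}
Let $\xi_m$ be obtained from an equilibrium by adding independent Binomial$(m,\alpha)$ \emph{offsets} $o_j$ to the heights. It satisfies (E1)--(E3), also when the offsets are kept as marks. Let $I_m$ be its set of leaders. For finite $S\subset V$, let $1^S$ be the event that $\omega_j=1$ for all $j\in S$, and put
$$f(S)\triangleq\nu_1(1^S)-\alpha^{|S|},\qquad a_m\triangleq\E f(I_m).$$
The minimum rises in one step exactly when all leaders move. So $a_m$ is the expected rise under a common step, minus the expected rise under independent steps.

\begin{theorem}[Common noise raises the minimum at least as much]\label{core}
If $\Gamma\in\cK$ and $0<\alpha\le\alpha^*(\cK)$, then every equilibrium satisfies $\liminf_{N\to\infty}\sum_{m<N}a_m\ge0$.
\end{theorem}

Theorem \ref{core} is proved in Section \ref{sec:core}.

\begin{proof}[Proof of Theorem \ref{main}]
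Work along a subsequence given by Lemma \ref{limit}. Let $\ell_m(x)=\min_j(d(x,y_j)+o_j)$, with independent Binomial$(m,\alpha)$ offsets.

\emph{One step.} The variables $\ell_m(X)-\zeta_T$ and $\ell_m(X')-\zeta_{T'}$ are tight, their laws are $o(1)$ apart, and their difference is bounded. Hence that difference has mean $o(1)$. Therefore
\begin{align}
\E\ell_{m+1}(X)-\E\ell_m(X)&\overset{(a)}=\E\alpha^{|I_m|}+o(1)=\E\nu_1(1^{I_m})-a_m+o(1)\notag\\
&\overset{(b)}=\E[\ell_m(X')-\ell_m(X)]-a_m+o(1)\notag\\
&\overset{(c)}=\theta-a_m+o(1).\label{step}
\end{align}
Here (a) and (b) follow by averaging over $U$ and passing to the local limit, and (c) follows from \eqref{zeta}.

\emph{Many steps.} Fix $N$, let $o\sim$ Binomial$(N,\alpha)$, and let $p_j=\PP\{d(X,y_j)+o\le z\mid X\}$. By \eqref{ratio}, $\E\Gamma^{-o}=\beta^{-N}$. So for $z\le z_{T^{(N)}}+K$, \eqref{growth} gives
$$\E\Big[\sum_jp_j\Bigm|T\Big]=\E_o\,\rho_T(z-o)=(1+o(1))\rho_{T^{(N)}}(z)+O(n^{-3}).$$
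With $p=\max_jp_j<1$ we have $\prod_j(1-p_j)\ge e^{-\sum_jp_j/(1-p)}\ge e^{-\sum_jp_j}-p$, by Young's inequality. The final bound is trivial for $p=1$. Moreover,
$$\E[p\mid T]\le\E_o\min(1,\rho_T(z-o))\le\E_o\min(1,C_K\beta^N\Gamma^{-o})+o(1).$$
The variable $\beta^N\Gamma^{-o}$ is a product of $N$ independent, nonconstant, positive factors of mean one. It therefore tends to zero in probability as $N\to\infty$. By Jensen's inequality, for $|z-z_{T^{(N)}}|\le K$,
$$\PP\{\ell_N(X)>z\mid T\}\ge\exp(-\rho_{T^{(N)}}(z))-\epsilon_{K,N}-o(1),\qquad\lim_{N\to\infty}\epsilon_{K,N}=0.$$
Below this window use the union bound. By \eqref{growth}, the two tails cost $o(1)$ plus an amount that tends to zero as $K\to\infty$, uniformly in $N$. Since $\cP_T-\zeta_T$ is bounded, \eqref{zeta} gives $\E\cP_{T^{(N)}}=\E\cP_T+N\theta+o(1)$. Hence
\begin{equation}\label{many}
\E\ell_N(X)\ge\E\cP_T+N\theta-\epsilon'_N-o(1),\qquad\epsilon'_N\to0.
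\end{equation}

\emph{Conclusion.} Summing \eqref{step} and using \eqref{many},
$$D_n(M)\ge\E\ell_0(X)\ge\E\cP_T+\sum_{m<N}a_m-\epsilon'_N-o(1).$$
Theorem \ref{core} yields $D_n(M)\ge\E\cP_T-o(1)$ along the subsequence, and hence along the whole sequence. Proposition \ref{ach} now gives \eqref{eq:main}, the positivity of the gap, and the inequality ``$\ge$'' in \eqref{eq:gap}.

For the reverse inequality, let $Q$ attain $\Dlb(M)$ and anchor the measure $MQ$. By convexity, $\E\cL_T\le\Dlb(M)$ for this measure. For irrational $\theta$, Proposition \ref{ach} gives $\Drc(M)\le\Dlb(M)+(1-\gamma)/\lambda+o(1)$.
\end{proof}

\section{Common noise versus independent noise}\label{sec:core}

In this section constants depend only on $\cK$, and $\alpha$ is small enough in terms of them. Let
$$q_{jk}=\mathrm{Cov}_{\nu_1}(\omega_j,\omega_k),\qquad q(S)=\max_{j\ne k\in S}q_{jk},\qquad\vartheta=\alpha^{5/2},$$
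with $q(S)=0$ for $|S|\le1$. Note that $f(\{j,k\})=q_{jk}$. A pair is \emph{strong} if $q_{jk}\ge\vartheta$. The next lemma is a consequence of (E1) and (E2), and is proved in the Appendix.

\begin{lemma}[Pairs control all dependence]\label{pairs}
Almost surely:
\begin{itemize}
\item[(a)] $q_{jk}\ge0$ and $\nu_0(1^{\{j,k\}})\ge\Gamma^{-2}(\alpha^2+q_{jk})$ for all $j\ne k$.
\item[(b)] For every finite $S$, the sum of $|\nu_1(p)-\pi_1^{\otimes S}(p)|$ over patterns $p\in\{0,1\}^S$ with at most two zeros is at most $\psi(q(S))$, where
$$\psi(q)\triangleq Cq^{1-\kappa},\qquad\kappa=\frac{C}{\log(1/\alpha)}.$$
\end{itemize}
\end{lemma}

We may assume that $\kappa\le1/20$ and $\psi(q)\ge q$. Note that $|f(S)|\le\psi(q(S))$, and that $\psi(q)\le Cq$ for $q\ge\vartheta$. For bounded $w$, define
$$\mu_m(w)=\E\big[w(q(I_m));\ |I_m|=2\big],\qquad\Psi_m=\E\psi(q(I_m)).$$
We write $\mu_m(q)$ when $w$ is the identity.

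\subsection{Ties at the minimum}
\begin{lemma}\label{ties}
Write $I=I_m$.
\begin{itemize}
\item[(a)] If $w\ge0$ is bounded and vanishes outside $(0,\vartheta)$, then $\E w(q(I))\le C\mu_m(w)$.
\item[(b)] Let $\mathcal G$ be the family of strong pairs whose offsets satisfy some given condition. Let $q_{\mathcal G}$ be the largest $q_{jk}$ over pairs of $\mathcal G$ in $I$, or $0$ if there is none. Then $\E[f(I);\,q_{\mathcal G}>0]\ge c\,\E q_{\mathcal G}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $u(S)\ge0$ depend on the offsets and pattern laws of $S$ but not on heights, with $u(\emptyset)=0$. The step $\xi_m\to\xi_m+\omega$ raises the minimum exactly when some new leader has $\omega_j=1$. In that case the old leaders are exactly the new leaders with $\omega_j=1$. So (E3) gives
\begin{equation}\label{flux}
\E\big[u(I)\,\nu_1(1^I)\big]=\E\,\E_0\,u(\{j\in I:\omega_j=1\}).
\end{equation}

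For (a), take $u(S)=w(q(S))$. If both members of a maximizing pair have $\omega=1$, the value of $u$ is retained. So the right side of \eqref{flux} is at least $\Gamma^{-2}\alpha^2\E u(I)$. On the left, when $q(I)<\vartheta$, we have $\nu_1(1^I)\le2\alpha^2$ if $|I|=2$, and $\nu_1(1^I)\le\alpha^3+C\vartheta\le\alpha^2/(2\Gamma^2)$ if $|I|\ge3$. This proves (a).

For (b), take $u=\min(1,q_{\mathcal G}/\alpha^2)$. In the same way, the right side is at least $\Gamma^{-2}\E q_{\mathcal G}$. On $\{q_{\mathcal G}>0\}$ we have $u(I)\nu_1(1^I)\le2f(I)+2\alpha^3$. This follows from $f(I)=q_{\mathcal G}$ if $|I|=2$, and from $f(I)\ge-\alpha^3$ otherwise. Finally $\alpha^3\le\alpha^{1/2}q_{\mathcal G}$ on this event, so the term $2\alpha^3$ can be absorbed.
\end{proof}

\subsection{A lower bound for one step}
\begin{lemma}\label{onestep}
With $\epsilon_m=\min(\vartheta,m^{-2})$,
\begin{equation}\label{star}
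a_m\ge c\,\mu_m(q)+c\,\epsilon_m^{1/4}\Psi_m-C\mu_m\big(\psi\Ind{q<\epsilon_m}\big).
\end{equation}
\end{lemma}
\begin{proof}
Write $I=I_m$ and $\epsilon=\epsilon_m$. Apply Lemma \ref{ties}(b) when $q(I)\ge\vartheta$. Otherwise use $|f|\le\psi$ and Lemma \ref{ties}(a). This gives
\begin{equation}\label{direct}
a_m\ge c\Psi_m-C\mu_m\big(\psi\Ind{q<\vartheta}\big),
\end{equation}
which proves \eqref{star} for $m\le\vartheta^{-1/2}$.

Now let $m>\vartheta^{-1/2}$, so that $\epsilon=m^{-2}$ and $t\triangleq\alpha m\ge m^{1/5}$. We will show that
\begin{equation}\label{late}
a_m\ge c\,\mu_m(q)-Ce^{-ct}\,\PP\{q(I)\ge\epsilon\}-\E\big[\psi(q(I));\,q(I)<\epsilon\big].
\end{equation}
This suffices. The middle term is at most $Ce^{-ct}m^2\Psi_m\le\Psi_m/m$, and Lemma \ref{ties}(a) applies to the last term. Combine \eqref{direct} and \eqref{late} with weights $\epsilon^{1/4}$ and $1-\epsilon^{1/4}$. For $q\ge\epsilon$ we have $\epsilon^{1/4}\psi(q)\le C\vartheta^{1/5}q$, so these pairs are absorbed by $c\mu_m(q)$. The result is \eqref{star}.

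To prove \eqref{late}, call a pair an \emph{edge} if $q_{jk}\ge\epsilon$. Call a particle \emph{high} if its offset is at least $\Gamma^{-1/4}t$. We split the expectation $a_m$ into three events.

\underline{Case I: $I$ contains a strong pair with a high member.} By Lemma \ref{ties}(b), this event contributes at least $c$ times its share of $\mu_m(q)$.

\underline{Case II: $I$ contains a high particle, but no such pair.} If $|I|=2$, the contribution is $q(I)$. If $I$ has no edge, it is at least $-\psi(q(I))$. In all remaining cases it is at least $-\alpha^{|I|}$.

Consider choices of a particle $i$ and an edge $\{j,k\}$, possibly containing $i$, such that $i$ forms no strong pair with $j$ or $k$. Let $N_v$ be the expectation of $\alpha^{|I|}$ times the number of such choices inside $I$ with $o_i=v$. The remaining contribution is at least $-\sum_{v\ge\Gamma^{-1/4}t}N_v$. Also $N_v\le\PP\{q(I)\ge\epsilon\}$, since $r^3\alpha^r\le1$ for $r\ge1$.

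Let $E$ be the event that $\omega_i=1$ and $\omega=0$ on $\{j,k\}\setminus\{i\}$. On $E$, replace $\xi$ by $\xi+\omega$ and $o_i=v$ by $o_i=v-1$. The three chosen particles keep their heights, and no other particle goes down. So they remain leaders, and $\alpha^{|I|}$ does not decrease. We have $\nu_1(E)\ge\alpha(1-4\alpha)$ and $\nu_0(E)\le\alpha_0=\alpha\beta/\Gamma$. Hence (E3) gives
$$N_v\le\frac{1+O(\alpha)}\Gamma\cdot\frac{\PP\{o=v\}}{\PP\{o=v-1\}}\,N_{v-1}\le(1+O(\alpha))\frac{t}{\Gamma v}\,N_{v-1}.$$
For $v\ge\Gamma^{-1/2}t$ the factor is at most $\Gamma^{-1/4}$. Therefore $\sum_{v\ge\Gamma^{-1/4}t}N_v\le Ce^{-ct}\PP\{q(I)\ge\epsilon\}$.

\underline{Case III: no leader is high.} Condition on $\xi$ and fix a height $z$. Consider the finitely many particles with $0\le z-h_j<\Gamma^{-1/4}t$. For them let $r_j=\PP\{o=z-h_j\}/\PP\{o>z-h_j\}$. By Chernoff's bound, $r_j\le\delta\triangleq e^{-ct}$. For a nonempty set $S$ of these particles, the probability that the minimum is $z$ and $I=S$ equals $F_zr_S$. Here $r_S=\prod_{j\in S}r_j$, and $F_z$ does not depend on $S$. Put
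$$y=\sum_jr_j,\qquad\Pi=\sum_{j<k}r_jr_kq_{jk},\qquad Z=\sum_{S\text{ has an edge}}r_S,\qquad Z'=\sum_{S\text{ has no edge}}r_S\psi(q(S)).$$
Sets of size two contribute $\Pi$. It is therefore enough to show that
\begin{equation}\label{dust}
\sum_{|S|\ge3}r_Sf(S)\ge-\tfrac12\Pi-C\delta^{1/16}Z-Z',
\end{equation}
and then to multiply by $F_z$, sum over $z$, and take expectations.

First suppose that $y\ge\frac14\log(1/\delta)$. Sets without an edge contribute at least $-Z'$. The weights $r_S$ are proportional to a product measure, $\alpha^{|S|}$ is decreasing in $S$, and having an edge is increasing. Harris's inequality \cite{Harris} gives
$$\sum_{S\text{ has an edge}}r_S\alpha^{|S|}\le Z\prod_j\frac{1+\alpha r_j}{1+r_j}\le Ze^{-y/4}\le\delta^{1/16}Z.$$

Next suppose that $y<\frac14\log(1/\delta)$ and $\Pi\ge\delta^{1/2}$. Removing the terms with a repeated index and applying Jensen's inequality,
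$$k!\sum_{|S|=k}r_S\nu_1(1^S)\ge\E_1\Big(\sum_jr_j\omega_j\Big)^k-\binom k2\delta y^{k-1}\ge k!\sum_{|S|=k}r_S\alpha^k-\binom k2\delta y^{k-1}.$$
So the left side of \eqref{dust} is at least $-\frac12\delta ye^y\ge-\frac12\delta^{1/2}\ge-\frac12\Pi$.

Finally suppose that $y<\frac14\log(1/\delta)$ and $\Pi<\delta^{1/2}$. Since all $q_{jk}\ge0$, every subset $B$ of these particles satisfies
\begin{equation}\label{bessel}
\E_1\Big|\sum_{i\in B}r_i(\omega_i-\alpha)\Big|\le(\delta y+2\Pi)^{1/2}\le2\delta^{1/4}.
\end{equation}
Order the edges. Write each set with an edge as its first edge $\{j,k\}$ together with $i_1,\dots,i_b$, giving weight $1/b!$ to each ordering. Then
$$f(S)=\alpha^bq_{jk}+\sum_{l=1}^b\alpha^{l-1}\,\E_1\Big[\omega_j\omega_k(\omega_{i_l}-\alpha)\prod_{l'>l}\omega_{i_{l'}}\Big].$$
The first term is nonnegative. In the $l$-th summand, fix all indices except $i_l$, and sum over the allowed values of $i_l$ using \eqref{bessel}. The fixed indices form a set of size $b+1$ with the same first edge. The $b$ choices of $l$ and the $(b-1)!$ orderings cancel the weight $1/b!$. So the sets with an edge contribute at least $-2\delta^{1/4}Z$, and the others at least $-Z'$. This proves \eqref{dust} and the lemma.
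\end{proof}

\subsection{Weak pairs persist}
By \eqref{star}, a pair with small covariance $q$ contributes at least $-Cq^{1-\kappa}$ per step during the first $q^{-1/2}$ steps, and at least $cq$ per step afterwards. We show that such pairs last long enough for the second effect to dominate.

\begin{lemma}\label{persist}
Let $\tau=\lceil1/\alpha\rceil$. For $W\ge0$ with supremum $\|W\|$,
$$|\mu_{m+1}(W)-\mu_m(W)|\le C\|W\|\,\Psi_{m+\tau}.$$
\end{lemma}
\begin{proof}
Let $I$ be the leaders of $\xi_m$, and $I'$ the particles one unit higher. Consider $W(q(\text{leaders}))\Ind{\text{two leaders}}$, evaluated at $\xi_m+\omega$. Its mean is $\mu_{m+1}(W)$ if the $\omega_j$ are independent with law $\pi_1$. By (E3), its mean is $\mu_m(W)$ if $\omega\sim\nu_1$.

There are two ways to end with exactly two leaders. If the minimum stays, the pattern on $I$ has exactly two zeros. If it rises, then $|I|\le2$ and the pattern on $I\cup I'$ has at most one zero. By Lemma \ref{pairs}(b), the difference of the two means is at most
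$$\|W\|\ \E\big[\psi(q(I))+\Ind{|I|\le2}\,\psi(q(I\cup I'))\big].$$
Now add $\tau$ more independent steps. Each further offset equals $0$ with probability at least $1/5$, and equals $1$ with probability at least $1/5$. A given pair in $I$ stays among the leaders if both members receive $0$. If $|I|\le2$, a given pair in $I\cup I'$ is among the new leaders if all of $I$ receives $1$ and the pair's members in $I'$ receive $0$. Thus both expectations are at most $C\Psi_{m+\tau}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{core}]
With the constants of \eqref{star}, define $W_0=0$ and
$$W_{m+1}(q)=\big(W_m(q)+C\psi(q)\Ind{q<\epsilon_m}-cq\big)_+.$$
Then $W_m(q)=0$ for $q\ge\vartheta$ and for $q=0$. For $0<q<\vartheta$, the positive term occurs only while $m<q^{-1/2}$. Hence $W_m(q)\le Cq^{1/2-\kappa}$, and $W_m(q)=0$ once $m\ge q^{-2/3}$. So $W_m$ is supported on $q\le\epsilon_m^{3/4}$. Since $\frac34(\frac12-\kappa)\ge\frac{27}{80}$, we get $\|W_m\|\le\epsilon_m^{1/3}$ for small $\alpha$.

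By \eqref{star}, $a_m\ge\mu_m(W_m)-\mu_m(W_{m+1})+c\,\epsilon_m^{1/4}\Psi_m$. Therefore
\begin{align*}
\sum_{m<N}a_m&\overset{(a)}\ge\sum_{m<N}\big(\mu_{m+1}(W_{m+1})-\mu_m(W_{m+1})\big)-\mu_N(W_N)+c\sum_{m<N}\epsilon_m^{1/4}\Psi_m\\
&\overset{(b)}\ge-C\sum_{m<N}\epsilon_{m+\tau}^{1/3}\Psi_{m+\tau}-\epsilon_N^{1/3}+c\sum_{m<N}\epsilon_m^{1/4}\Psi_m\\
&\overset{(c)}\ge-C\tau\epsilon_N^{1/3}-\epsilon_N^{1/3}.
\end{align*}
\begin{itemize}
\item (a) is summation by parts, with $W_0=0$.
\item (b) follows from Lemma \ref{persist} and $\epsilon_m\le4\epsilon_{m+\tau}$, which holds because $\tau\le\vartheta^{-1/2}$.
\item (c) holds because $C\epsilon_m^{1/3}\le c\,\epsilon_m^{1/4}$ for small $\alpha$, and $\Psi_m\le C$.
\end{itemize}
The last line tends to zero as $N\to\infty$.
\end{proof}

\section{Relation to known bounds}

Following Pilc \cite{Pilc}, Zhang, Yang and Wei \cite{ZYW} proved that $D_n=nD+\frac1{2\lambda}\log n+o(\log n)$ at a fixed rate, under regularity assumptions. The bounds $\Dlb$ and $\Drc$ are from \cite{EF20} and are developed further in \cite{EF26}. Their excess distortion counterparts are in \cite{KV,MU}. Recently Tan \cite{Tan} determined the optimal log code size under excess distortion up to $O(1)$, and Fan \cite{Fan} found the logarithmic redundancy of variable-length codes. None of these results decides the constant term. Under its hypotheses, Theorem \ref{main} shows that no converse which only adds up the probabilities of individual balls can decide it, since $\Dlb$ is the optimum of that relaxation. A similar constant gap appears in channel coding \cite{Moulin}.

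Several ingredients have earlier roots. The unavoidable overlap of Euclidean balls was studied by Erd\H os, Few and Rogers \cite{EFR}. The inequality $q_{jk}\ge0$ is in the spirit of the Elias bound. Replacing common noise by independent noise follows the interpolation arguments of Slepian \cite{Slepian} and Lindeberg. Particle systems that are invariant under correlated increments are studied by Arguin and Aizenman \cite{AA}, whose structure theorem requires a stronger invariance than (E3). We use no result from these works.

\section{Prior optimization}

The prior optimization problem was left open in \cite{EF20}, and it has an achievability version and a converse version. By convexity, both may be restricted to mixtures of uniform distributions on type classes, which involve at most $(n+1)^{|\cY|}$ weights. Under the hypotheses of Theorem \ref{main}, the achievability version gives the operational optimum up to $o(1)$.

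The proof also supplies two priors that attain this value. One is the distribution of types in an optimal code. When $\theta$ is irrational, any minimizer of the converse is another. In each case one adds the anchor and symmetrizes. So for irrational $\theta$, one prior asymptotically solves both versions. We do not give a closed form for it.

\section{Concluding remarks}

For generic finite-alphabet sources at low rates, the random coding formula of \cite{EF20} is also a converse, up to $o(1)$ in total distortion. We expect the same at general rates, but we have not proved it. Lemma \ref{limit} holds for every two-level pair with $0<\alpha<1$. Small $\alpha$ is essential in Section \ref{sec:core}. There it makes strongly correlated pairs costly to the code, and it keeps the exponent $\kappa$ small. Removing this restriction appears to need a better understanding of strongly correlated particles.

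\appendix[Technical lemmas]

\begin{proof}[Proof of (E2) in Lemma \ref{limit}]
The \emph{profile} of a tuple of codewords at a source word is the pair $(\nu_0,\nu_1)$ restricted to the tuple. Fix a profile $\nu$ on $A\cup J$ and functions $\phi_0,\phi_1$ for which the left side of \eqref{constraint} is a negative number $-\Sigma$. We show that, for small $\eta>0$, the following event has probability tending to zero: some tuple within bounded distance of the minimum has a profile within $\eta$ of $\nu$. Countably many such neighborhoods cover the open set of violating profiles, so (E2) follows.

By \eqref{regular} we may discard all codewords except those with $o(n)$ slack letters. Slack positions then affect the products below only by $e^{o(n)}$. Suppose that the event has probability bounded away from zero along a subsequence. On it, choose a tuple $(\mathbf a^*,\mathbf j^*)$ as a function of $X$. Each member has $L\ge e^{nR-o(n)}$.

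Independently mark each position with $X_k=s\in\{0,1\}$ with probability $\eta/P(s)$. Let $X''$ be $X$ with all marked positions switched. Then $X''\sim P^n$. For each $A$-tuple $\mathbf a$, form $X_{\mathbf a}$ by switching each marked position with probability $\phi_s$, evaluated at the pattern of $\mathbf a$ in that position. With probability tending to one, $X$ is typical, at most $3\eta n$ positions are marked, and
$$\sum_iL(X,y_i),\ \ \sum_iL(X'',y_i)\ \le\ e^{nR+n\eta^2}.$$
Call this event $E$. On $E$, the profiles at $X$, $X_{\mathbf a}$ and $X''$ differ by $O(\eta)$. Below, $\E_s$ refers to $\nu$.

For $j\in J$, let $Z_j(\mathbf a)$ be the sum of $L(X_{\mathbf a},y_i)$ over those $i$ for which the profile of $(\mathbf a,i)$ at $X_{\mathbf a}$ is within $C\eta$ of the marginal of $\nu$ on $A\cup\{j\}$. Given $X$, the switches are independent. By \eqref{ratio} and Markov's inequality, with probability tending to one on our event,
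$$Z_j(\mathbf a^*)\le w_j\triangleq\exp\Big(nR+n\eta\sum_s\E_s[\phi_s\hat g_j]+Cn\eta^2\Big),\qquad j\in J.$$
Let $\Lambda$ be $\mathbf 1_E$ times the sum of $\prod_{i\in(\mathbf a,\mathbf j)}L(X,y_i)$ over all tuples $(\mathbf a,\mathbf j)$ whose profile at $X$ is within $\eta$ of $\nu$ and for which $Z_j(\mathbf a)\le w_j$ for all $j$. With $r=|A|+|J|$, the chosen tuple shows that $\E\Lambda\ge e^{rnR-o(n)}$.

We now bound $\E\Lambda$ from above by conditioning in the reverse order. At each stage we keep only the restrictions on types and profiles that are determined by the conditioning.

First fix $\mathbf a$ and condition on $(X_{\mathbf a},X'')$. At a position where both words equal $s\in\{0,1\}$, we have $X_k=1-s$ with probability $\eta\phi_{1-s}/P(s)+O(\eta^2)$, independently over positions. Elsewhere $X$ agrees with $X_{\mathbf a}$. So replacing $X$ by $X_{\mathbf a}$ in the product costs a factor
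$$\exp\Big(n\eta\sum_s\E_s[\phi_{1-s}(G_AG_J-1)]+O(n\eta^2)\Big).$$
The sum over $\mathbf j$ is then at most $\prod_jw_j$, because each $Z_j(\mathbf a)$ is a function of $X_{\mathbf a}$.

Next condition on $X''$. Where $X''_k=s$, the word $X_{\mathbf a}$ differs from $X''$ with probability $\eta(1-\phi_{1-s})/P(s)$. So replacing $X_{\mathbf a}$ by $X''$ in the product over $\mathbf a$ costs
$$\exp\Big(n\eta\sum_s\E_s[(1-\phi_{1-s})(G_A-1)]+O(n\eta^2)\Big).$$
The sum over $\mathbf a$ is then at most $e^{|A|(nR+n\eta^2)}$. The terms of order $n\eta$ add up to the left side of \eqref{constraint}. Hence $\E\Lambda\le\exp(rnR-n\eta\Sigma+O(n\eta^2))$, which is a contradiction for small $\eta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{pairs}]
Write $\hat g_j=b_s(\omega_j-\alpha_s)$, where $b_0=(\Gamma-1)/\beta$ and $b_1=-\beta(1-1/\Gamma)$. For $\phi=(\phi_0,\phi_1)$ on $\{0,1\}^A$ define
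$$\Theta(A)=\sum_s\E_s[G_A-1],\qquad B^A_j(\phi)=\sum_s\E_s[(\phi_s+\phi_{1-s}G_A)\hat g_j],\qquad B^A_{jk}(\phi)=\sum_s\E_s[\phi_{1-s}G_A\hat g_j\hat g_k].$$
For $0\le\phi\le1$, \eqref{constraint} with $|J|=0,1,2$ says that
\begin{equation}\label{three}
\Theta(A)\ge0,\qquad B_j^A(\phi)\ge-\Theta(A),\qquad(B_j^A+B_k^A+B_{jk}^A)(\phi)\ge-\Theta(A).
\end{equation}
We abbreviate $A\cup\{j\}$ to $Aj$. By (E1), $B_j^A(1)=\Theta(Aj)-\Theta(A)$ and $(B_j^A+B_k^A+B_{jk}^A)(1)=\Theta(Ajk)-\Theta(A)$.

\emph{Pairs.} Let $q^0$ be the covariance of $\omega_j,\omega_k$ under $\nu_0$. Take $A=\{k\}$, so that $\Theta(A)=0$. Take $\phi_1=0$, and take $\phi_0=\omega_k$ or $1-\omega_k$. The second inequality in \eqref{three} gives
$$g_1(1)|b_1|q_{jk}\le b_0q^0\le g_1(0)|b_1|q_{jk}.$$
Since $g_1(1)<g_1(0)$, we get $q_{jk}\ge0$ and $\Gamma^{-2}q_{jk}\le q^0\le\Gamma^2q_{jk}$. Together with $\alpha_0\ge\alpha/\Gamma$, this proves (a). It also gives $\Theta(\{j,k\})\le Cq_{jk}$.

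\emph{Larger sets.} Let $\Theta_r$ be the maximum of $\Theta$ over subsets of $S$ of size at most $r$. On the base $Ak$ take $\phi_s=g_s(\omega_k)/\Gamma\in[\Gamma^{-2},1]$. Since $g_0g_1=1$,
$$B_j^{Ak}(\phi)=\Gamma^{-1}\big(\Theta(\{j,k\})+\Theta(Aj)-\Theta(A)\big).$$
Applying \eqref{three} to $\phi-\Gamma^{-2}$ gives
$$B_j^{Ak}(\phi)\ge\Gamma^{-2}\big(\Theta(Ajk)-\Theta(Ak)\big)-\Theta(Ak).$$
Hence $\Theta_r\le(1+\Gamma)^2\Theta_{r-1}$ for $r\ge3$, and so $\Theta_r\le C^rq(S)$.

Using \eqref{three} for both $\phi$ and $1-\phi$, we find that $B_j^A(\phi)\in[-\Theta(A),\Theta(Aj)]$, and that the sum of the three functionals lies in $[-\Theta(A),\Theta(Ajk)]$. Thus $|B_{jk}^A(\phi)|\le3\Theta_{|S|}$ whenever $Ajk\subset S$. Take $\phi_1=0$ and $\phi_0=\Ind{\omega_A=p}\Gamma^{-|A|}/\prod_{i\in A}g_1(p_i)$. We obtain
$$\big|\E_1[\Ind{\omega_A=p}(\omega_j-\alpha)(\omega_k-\alpha)]\big|\le C^{|S|}q(S).$$
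Now expand $\prod_{i\in S}\Ind{\omega_i=p_i}=\prod_{i\in S}(\pi_1(p_i)\pm(\omega_i-\alpha))$. The linear terms have mean zero. Group the higher terms by their two largest indices $j<k$. Each group has the form just bounded, with $A=\{i\in S:i<j\}$ and a coefficient of modulus at most one. Therefore
\begin{equation}\label{tv}
\sum_{p\in\{0,1\}^S}|\nu_1(p)-\pi_1^{\otimes S}(p)|\le C^{|S|}q(S).
\end{equation}

\emph{Removing the dependence on $|S|$.} Let $q=q(S)\le\alpha$. If $q=0$, \eqref{tv} proves (b). Otherwise let $r=\lceil\log q/\log\alpha\rceil+2$. If $|S|\le r$, the sum in (b) is at most $C^rq$. If $|S|>r$, restrict to $r$ of the particles. The event of at most two zeros among them has probability at most $r^2\alpha^{r-2}\le r^2q$ under the product law. By \eqref{tv}, it has probability at most $r^2q+C^rq$ under $\nu_1$. So in both cases the sum is at most $C_1^rq\le C_1^3q^{1-\kappa}$, for a constant $C_1$ and $\kappa=\log C_1/\log(1/\alpha)$.
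\end{proof}

\end{document}
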